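# The Stabilized SQP Subproblem: Complexity Near a Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilized sequential quadratic programming (sSQP) methods converge superlinearly without a constraint qualification, but their quadratic programming (QP) subproblem may be nonconvex arbitrarily close to a solution. This paper determines how hard the subproblem is near a KKT pair satisfying the second-order sufficient conditions. The problems considered have equality constraints, nonnegativity bounds and Lipschitz continuous second derivatives.

Let $r$ be the KKT residual, let the stabilization parameter be of order $r^\gamma$ with $0<\gamma\le1$, and let bound multipliers no smaller than $-r^\lambda$ be accepted as optimal. On a neighborhood whose radius is a fixed negative power of a condition number, the worst-case bit complexity has three regimes. If $\lambda<1$, one linear system suffices. If $1\le\lambda<1+\gamma$, the subproblem is solvable in polynomial time and is P-hard. If $\lambda\ge1+\gamma$, or an exact solution is required, it is CLS-complete, even with one equality constraint and linearly independent active gradients. A conventional SQP step is also CLS-hard under these conditions.

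For $\lambda>1$, every nearby relaxed solution reduces the residual superlinearly and passes the Armijo test for the primal-dual augmented Lagrangian. For $\lambda<1+\gamma$, an active-set method started on the identified face encounters only positive-definite reduced Hessians.

## 1. Introduction

Consider the nonlinear optimization problem

$$
\text{(NP)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz continuous second derivatives. Write $g(x)$ for the gradient of $f$, $J(x)$ for the Jacobian of $c$, and $H(x,y)$ for the Hessian of $f(x)-c(x)^Ty$ with respect to $x$. From an estimate $(x,y)$, an sSQP method obtains the next estimate from the subproblem

$$
\begin{aligned}
\min_{\hat x,\hat y}\quad & g(x)^T(\hat x-x)+\tfrac12(\hat x-x)^TH(x,y)(\hat x-x)+\tfrac12\mu\|\hat y\|^2\\
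\text{subject to}\quad & c(x)+J(x)(\hat x-x)+\mu(\hat y-y)=0,\qquad \hat x\ge0.
\end{aligned}\tag{1.1}
$$

Setting $\mu=0$ gives conventional SQP, with $\hat y$ the multiplier of the linearized constraints.

The method is due to Wright [21], and its analysis was extended by Hager [14]. Fernández and Solodov [9] proved local superlinear convergence under the second-order sufficient conditions (SOSC) alone; see also Izmailov and Solodov [17] and the recent work of Wu, Wang and Hu [23]. The corresponding theorem for conventional SQP, due to Bonnans [2], also assumes a unique multiplier. These theorems suppose that a nearby KKT point of the subproblem is available. As the SOSC restrict the curvature only on a cone, the subproblem need not become convex in the limit.

The usual response is to solve a different subproblem. Wright [22] combines linear programs with an equality-constrained phase, and Facchinei, Fischer and Herrich [5] use a linear program at each iteration. Gill, Kungurtsev and Robinson [12], building on Gill and Robinson [13], cite the NP-hardness of nonconvex QP and use a convexified subproblem. They also introduce a *local descent direction*, which fixes the estimated active variables at zero. One requirement for its acceptance is that the bound multipliers be at least $-r^\lambda$. Here $r$ is the KKT residual, $\mu=r^\gamma$, and $0<\lambda<\min\{\gamma,1-\gamma\}$.

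The known hardness results [1, 8, 11] concern general QPs. They do not address a subproblem formed near a second-order solution, where the optimal active set can be identified and the primal solution is known to high accuracy. This suggests the following question. *Is the subproblem still hard in the region of superlinear convergence, and how does the answer depend on the tolerance $r^\lambda$?* We are not aware of an earlier treatment.

The main results, all for points near a KKT pair satisfying the SOSC, are as follows.

(i) A relaxed solution with tolerance $O(r^{1+\gamma})$ can be computed in polynomial time, without a constraint qualification or strict complementarity.

(ii) The exponent $1+\gamma$ is sharp. For $\lambda\ge1+\gamma$ the subproblem is CLS-complete. The conventional SQP subproblem is CLS-hard for $\lambda\ge2$.

(iii) There is a second threshold at $\lambda=1$, where the subproblem changes from linear algebra to a problem as hard as linear programming.

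(iv) For $\lambda<1+\gamma$, the tolerance alone keeps an active-set method, started on the identified face, away from all directions of nonpositive curvature.

(v) For $\lambda>1$, every relaxed solution gives a superlinear reduction of the residual and an acceptable unit step. This fails for $\lambda\le1$.

Consequently, unless every problem in CLS is solvable in polynomial time, the tolerance is both tractable and sufficient for superlinear convergence exactly when $1<\lambda<1+\gamma$.

Several ingredients are known. The CLS lower bound is a reduction from a theorem of Ghosh and Hollender [11]. The sufficiency of an $o(r)$ error is the principle of inexact Newton methods [3], developed for nonisolated solutions in [10, 17]. Early termination of an active-set QP solver within SQP was studied by Murray and Prieto [20]. The unit-step assertion in (v) extends the one stated for the local descent direction in [12, Theorem 3.2].

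Section 2 defines the computational problem and states the classification. Section 3 contains the local estimates. Sections 4 and 5 give the algorithms and the lower bounds.

### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, $e$ is a vector of ones, and $a\cdot b$, $\min(a,b)$ and $\max(a,b)$ are componentwise. An index-set subscript selects components of a vector or columns of a Jacobian. We write $v=(x,y)$ and

$$
z(x,y)=g(x)-J(x)^Ty,\qquad r(x,y)=\big\|\big(c(x),\min(x,z(x,y))\big)\big\|.
$$

The symbols $g,c,J,H,z,r$ without arguments denote values at the current point $v$. A star denotes a value at a fixed pair $v^*=(x^*,y^*)$.

### 1.2. Background

Let $v^*$ be a KKT pair, i.e., $r(v^*)=0$. Let $\mathcal A=\{i:x_i^*=0\}$, with complement $\mathcal F$ in $\{1,\dots,n\}$. Partition $\mathcal A$ into $\mathcal A_+=\{i\in\mathcal A:z_i^*>0\}$ and $\mathcal A_0=\mathcal A\setminus\mathcal A_+$. With $\zeta(y)=z(x^*,y)$, the multiplier set is

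$$
\mathcal Y=\{y:\zeta(y)_{\mathcal F}=0,\ \zeta(y)_{\mathcal A}\ge0\}.
$$

The SOSC hold if $u^TH^*u>0$ for every nonzero $u$ with $J^*u=0$, $u_{\mathcal A_+}=0$ and $u_{\mathcal A_0}\ge0$. The linear independence constraint qualification (LICQ) holds if $J^*_{\mathcal F}$ has full row rank.

Complexity is measured in the bit model. The class CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [7], and its complete problems are believed to have no polynomial-time algorithm. We call a search problem *CLS-complete* if it is polynomial-time equivalent to a complete problem of this class. P-hardness refers to NC reductions. Four published results are used.

**Result 1.1** ([18]). The minimizer of a strictly convex QP with rational data can be computed exactly in polynomial time.

**Result 1.2** ([4]). Linear feasibility is P-hard. We use the standard form: given an integer matrix $U$ and an integer vector $a$, decide whether $Us=a$ for some $s\ge0$.

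**Result 1.3** ([8]). Computing a KKT point of a rational quadratic function on a box is CLS-complete.

**Result 1.4** ([11, Theorem 3]). The following problem is CLS-complete. Given a rational symmetric matrix $G$ and $\varepsilon>0$ in binary, find $s\ge0$ with $e^Ts=1$ such that, for some scalar $\vartheta$,

$$
[Gs]_i\ge\vartheta-\varepsilon\ \text{ for all } i,\qquad [Gs]_i\le\vartheta+\varepsilon\ \text{ if } s_i>0 .
$$

## 2. The Relaxed Stabilized SQP Subproblem

### 2.1. Definition of a relaxed solution

Throughout, $x\ge0$ and $r>0$. Unless stated otherwise,

$$
\tfrac12r^\gamma\le\mu\le r^\gamma,\qquad 0<\gamma\le1. \tag{2.1}
$$

The factor $\frac12$ allows $\mu$ to be rational. For a trial point $\hat v=(\hat x,\hat y)$, define

$$
p=\hat x-x,\qquad q=\hat y-y,\qquad \hat z=g+Hp-J^T\hat y .
$$

**Definition 2.1.** For $t\ge0$, the pair $\hat v$ is a *$t$-solution* of (1.1) if

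$$
c+Jp+\mu q=0,\qquad \hat x\ge0,\qquad \hat x\cdot\hat z=0,\qquad \hat z\ge-te,
$$

and $\hat x$ belongs to the box $\mathcal B=\{\hat x:\|\hat x-x\|_\infty\le r^{1/2}\}$.

This is the termination test of an active-set method with multiplier tolerance $t$, together with a weak localization condition. A $0$-solution is an exact KKT point of (1.1). The definition also applies when $\mu=0$.

For $\mu>0$ we always determine $\hat y$ from $\hat x$ by $q=-(c+Jp)/\mu$. Subproblem (1.1) then becomes the minimization over $\hat x\ge0$ of

$$
\varphi(\hat x)=z^Tp+\tfrac12p^THp+\frac1{2\mu}\|c+Jp\|^2,
$$

for which $\nabla\varphi(\hat x)=\hat z$ and $\nabla^2\varphi=H+J^TJ/\mu$. For $\omega\ge0$ and $\mathcal S\subseteq\mathcal A$, we also use

$$
\varphi_\omega(\hat x)=\varphi(\hat x)+\tfrac12\omega\|\hat x_{\mathcal A}\|^2,\qquad
\mathcal X_{\mathcal S}=\{\hat x\ge0:\hat x_{\mathcal A\setminus\mathcal S}=0\}.
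$$

### 2.2. Definition of the neighborhood

The size of the neighborhood must be quantified. Otherwise it could be taken so small that its rational points need exponentially many digits, and enumeration of all active sets would count as a polynomial-time method.

**Definition 2.2.** A number $\Gamma\ge\max\{2,n,m,\|y^*\|\}$ is a *condition bound* for the KKT pair $v^*$ if the following hold.

(a) For $\|x-x^*\|\le1/\Gamma$, the gradients and Hessians of $f$ and of each $c_i$ have norm at most $\Gamma$, and the Hessians are Lipschitz continuous with constant $\Gamma$.

(b) The positive components of $x^*$ and $z^*$, and the nonzero singular values of all column submatrices of $J^*$, are at least $1/\Gamma$.

(c) For every $u\in\mathbb R^n$,

$$
u^TH^*u+\Gamma\big(\|J^*u\|^2+\|u_{\mathcal A_+}\|^2+\|\min(u_{\mathcal A_0},0)\|^2\big)\ge\|u\|^2/\Gamma .
$$

The term in parentheses vanishes exactly on the critical cone. By compactness of the unit sphere, a condition bound exists if and only if the SOSC hold. Definition 2.2 therefore adds no assumption to the SOSC.

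### 2.3. Summary of the classification

Fix rational numbers $\gamma\in(0,1]$, $\lambda>0$ and $\nu>0$. The value $\lambda=\infty$ is allowed and means $r^\lambda=0$. The *local subproblem* is the following task.

> The input consists of rational data $x,y,g,c,J,H,\mu$ with $x\ge0$, $r>0$ and (2.1). The data are promised to come from a problem (NP) that has a KKT pair $v^*$ with condition bound $\Gamma$ and $\|v-v^*\|\le\Gamma^{-\nu}$. Find an $r^\lambda$-solution.

**Theorem 2.1.** *There is a number $\nu_0$, depending only on $\gamma$ and $\lambda$, such that the following hold for every $\nu\ge\nu_0$.*

(i) *If $\lambda<1$, the local subproblem is solved by one nonsingular linear system.*

(ii) *If $1\le\lambda<1+\gamma$, it is solvable in polynomial time and is P-hard.*

(iii) *If $1+\gamma\le\lambda\le\infty$, it is CLS-complete. It remains so when $m=1$ and the LICQ holds.*

The algorithms use neither $v^*$ nor $\Gamma$. The lower bounds hold even if both are supplied. The theorem follows from Theorems 4.1, 4.2, 5.1 and 5.2.

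## 3. Local Analysis

In Sections 3 and 4 and the Appendix, $v^*$ is a KKT pair with condition bound $\Gamma$, and $v$ is sufficiently close to $v^*$. The generic constant $C$, and the constants implied by $O(\cdot)$, are bounded by fixed powers of $\Gamma$. Lipschitz continuity gives $r=O(\|v-v^*\|)$. Each closeness requirement used for Theorem 2.1 has the form $C\|v-v^*\|^\kappa\le1$, with $\kappa>0$ depending only on $\gamma$ and $\lambda$. All such requirements hold when $\|v-v^*\|\le\Gamma^{-\nu_0}$ for a suitable $\nu_0$.

Put $w=x-x^*$ and $b=Jw-c$. For $y'$ near $y^*$, Taylor's theorem gives

$$
g-Hw-J^Ty'=\zeta(y')+O\big(\|w\|^2+\|w\|\,\|y'-y\|\big),\qquad b=O(\|w\|^2). \tag{3.1}
$$

We use the inequality $r\le2\mu$ without further comment.

A set $\mathcal S\subseteq\mathcal A$ is called *independent* if every null vector of $J^*$ supported in $\mathcal F\cup\mathcal S$ vanishes on $\mathcal S$. The empty set is independent, as is every subset of an independent set. The first lemma collects the required curvature bounds.

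**Lemma 3.1.** *The following hold.*

(i) *For all $u$,*
$$
u^THu+2\Gamma\|Ju\|^2+\Gamma\|u_{\mathcal A_+}\|^2+\Gamma\|\min(u_{\mathcal A_0},0)\|^2\ge\|u\|^2/(2\Gamma).
$$
*In particular, $\varphi_\omega$ is strictly convex for $\omega\ge\Gamma$.*

(ii) *Let $y'\in\mathcal Y$ with $\|y'-y^*\|=O(\|v-v^*\|)$. If $u_{\mathcal A}\ge0$ and $\|u\|\le1/(2\Gamma^2)$, then*
$$
\zeta(y')^Tu+u^THu+2\Gamma\|Ju\|^2\ge\|u\|^2/(2\Gamma).
$$

(iii) *If $\mathcal S$ is independent and $u$ is supported in $\mathcal F\cup\mathcal S$, then $u^T\nabla^2\varphi\,u\ge\|u\|^2/(2\Gamma)$.*

**Proof.** The inequality in (i) follows from Definition 2.2(c), the bound $\|J^*u\|^2\le2\|Ju\|^2+2\|J-J^*\|^2\|u\|^2$, and the closeness of $(H,J)$ to $(H^*,J^*)$. Strict convexity follows because $1/\mu\ge2\Gamma$.

For (ii), the components of $\zeta(y')_{\mathcal A_+}$ are at least $1/(2\Gamma)$. Hence $\zeta(y')^Tu\ge\|u_{\mathcal A_+}\|/(2\Gamma)\ge\Gamma\|u_{\mathcal A_+}\|^2$, and (i) applies.

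For (iii), Definition 2.2(b) shows that $u$ is within $\Gamma\|J^*u\|$ of a null vector supported in $\mathcal F\cup\mathcal S$. That vector vanishes on $\mathcal A$, so $\|u_{\mathcal A}\|\le\Gamma\|J^*u\|$. Definition 2.2(c) gives $u^TH^*u+2\Gamma^3\|J^*u\|^2\ge\|u\|^2/\Gamma$. Now perturb as in (i) and use $1/\mu\ge4\Gamma^3$. ∎

The next lemma is the standard error bound [15], with the active-set identification of [6]. A proof is included in the Appendix because the dependence on $\Gamma$ is needed.

**Lemma 3.2.** *The quantity $\delta(v)=\|w\|+\operatorname{dist}(y,\mathcal Y)$ satisfies $r=O(\delta(v))$ and $\delta(v)=O(r)$. Moreover, $\mathcal A=\{i:x_i\le r^{1/2}\}$.*

From now on $u=\hat x-x^*$, and $\bar y$ denotes the projection of $y$ onto $\mathcal Y$.

**Lemma 3.3.** *If $\hat x\in\mathcal B$, $\hat x\ge0$ and $\hat z^Tu\le0$, then*

$$
u=O(r),\qquad p=O(r),\qquad q=O(r),\qquad \hat z=\zeta(\hat y)+O(\|u\|+r^2).
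$$

**Proof.** For any $y'$ with $\|y'-y\|=O(r)$, Lemma 3.2 and (3.1) give

$$
\hat z=\zeta(y')+Hu-J^T(\hat y-y')+O(r^2),\qquad Ju=b-\mu q,\qquad b=O(r^2). \tag{3.2}
$$

Taking the inner product with $u$ yields

$$
\zeta(y')^Tu+u^THu\le(\hat y-y')^T(b-\mu q)+Cr^2\|u\|. \tag{3.3}
$$

Choose $y'=\bar y$, so that $\hat y-y'=q+O(r)$. As $\|u\|=O(r^{1/2})$, Lemma 3.1(ii) applies. Adding $2\Gamma\|Ju\|^2$ to both sides of (3.3) gives

$$
\frac{\|u\|^2}{2\Gamma}+\mu\|q\|^2\le C\big(\mu r\|q\|+\mu r^2+r^2\|u\|+\mu^2\|q\|^2\big).
$$

For small $\mu$, Young's inequality implies $\|u\|^2+\mu\|q\|^2=O(\mu r^2)$. This proves the first three estimates. The last is (3.2) with $y'=\hat y$. ∎

**Corollary 3.1.** *Let $\omega\ge0$, $\mathcal S\subseteq\mathcal A$ and $\frac12r^{1/2}\le\rho\le r^{1/2}$. Every KKT point of $\varphi_\omega$ on $\mathcal X_{\mathcal S}\cap\{\hat x:\|\hat x-x\|_\infty\le\rho\}$ is a KKT point of $\varphi_\omega$ on $\mathcal X_{\mathcal S}$. In particular, a $0$-solution exists. If $\varphi_\omega$ is strictly convex on $\mathcal X_{\mathcal S}$, its minimizer on $\mathcal X_{\mathcal S}$ lies in $\mathcal B$.*

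**Proof.** By Lemma 3.2, $x^*$ is feasible for the restricted problem. A KKT point therefore satisfies $\nabla\varphi_\omega(\hat x)^Tu\le0$, i.e., $\hat z^Tu\le-\omega\|u_{\mathcal A}\|^2\le0$. Lemma 3.3 gives $\|p\|_\infty<\rho$, so the added bounds are inactive. The remaining statements follow by taking a global minimizer of the restricted problem. ∎

The next lemma is the key to the upper bounds. It shows that, up to an error $O(\mu r)$, the multipliers of the subproblem are determined by a convex projection that does not involve $H$. For $\mathcal S\subseteq\mathcal A$, let $\pi_{\mathcal S}$ be the projection of $y^\circ=y+b/\mu$ onto

$$
\mathcal Y_{\mathcal S}=\{y':\zeta(y')_{\mathcal F}=0,\ \zeta(y')_{\mathcal S}\ge0\}.
$$

**Lemma 3.4.** *Let $0\le\omega\le2\Gamma$, and let $\hat x\in\mathcal B$ satisfy $\hat x\ge0$ and $\hat x\cdot\nabla\varphi_\omega(\hat x)=0$.*

(i) *The estimates of Lemma 3.3 hold, $\hat z_{\mathcal A_+}>0$, and*
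$$
u=O(\mu r),\qquad \hat z=\zeta(\hat y)+O(\mu r).
$$

(ii) *If $\hat x$ is a KKT point of $\varphi_\omega$ on $\mathcal X_{\mathcal S}$, then $\hat z=\zeta(\pi_{\mathcal S})+O(\mu r)$.*

**Proof.** Let $\mathcal T$ be the support of $\hat x$. As $\hat x\in\mathcal B$, we have $\mathcal F\subseteq\mathcal T$, and $u$ is supported in $\mathcal T$. Complementarity gives $\hat z_{\mathcal F}=0$ and $\hat z_i=-\omega u_i$ for $i\in\mathcal T\cap\mathcal A$. Thus $\hat z^Tu\le0$ and Lemma 3.3 applies.

It follows that $\hat z$ is close to $z^*$. Hence $\hat z_{\mathcal A_+}>0$, $\mathcal T\cap\mathcal A_+=\emptyset$ and $z^*_{\mathcal T}=0$. Therefore

$$
-(J^*_{\mathcal T})^T(\hat y-y^*)=\zeta(\hat y)_{\mathcal T}=O(\|u\|+r^2). \tag{3.4}
$$

By Definition 2.2(b), there is a $y'$ with $\zeta(y')_{\mathcal T}=0$ and $\|\hat y-y'\|=O(\|u\|+r^2)$. Use this $y'$ in (3.3). Its first term vanishes, and $Ju=b-\mu q=O(\mu r)$. Since $u_{\mathcal A_+}=0$ and $u_{\mathcal A_0}\ge0$, Lemma 3.1(i) gives

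$$
\|u\|^2\le C\big(\mu r\|u\|+\mu^2r^2\big).
$$

Thus $u=O(\mu r)$, which proves (i).

For (ii), the identity $\hat y=y^\circ-Ju/\mu$ and part (i) give

$$
y^1:=\hat y+J^*u/\mu=y^\circ+(J^*-J)u/\mu=y^\circ+O(r^2).
$$

Define $h\in\mathbb R^n$ by

$$
h_i=\begin{cases}[J^{*T}\hat y]_i, & i\in\mathcal T,\\ \max\{g_i^*,[J^{*T}\hat y]_i\}, & i\in\mathcal S\setminus\mathcal T,\\ g_i^*, &\text{otherwise.}\end{cases}
$$

Equation (3.4), part (i) and $\hat z_{\mathcal S\setminus\mathcal T}\ge0$ imply $\|h-g^*\|=O(\mu r)$. The vector $\hat y$ belongs to

$$
\mathcal P_{\mathcal S}(h)=\{y':[J^{*T}y']_{\mathcal F}=h_{\mathcal F},\ [J^{*T}y']_{\mathcal S}\le h_{\mathcal S}\}. \tag{3.5}
$$

It satisfies the optimality conditions for the projection of $y^1$ onto this polyhedron, with multiplier $u/\mu$. As $\mathcal Y_{\mathcal S}=\mathcal P_{\mathcal S}(g^*)$, Result A.1 gives $\hat y=\pi_{\mathcal S}+O(\mu r)$. The conclusion follows from (i). ∎

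We next show that any tolerance with $\lambda>1$ is accurate enough. The merit function of [12, 13], with multiplier estimate $y$, is

$$
M(x',y')=f(x')-c(x')^Ty+\frac1{2\mu}\|c(x')\|^2+\frac1{2\mu}\|c(x')+\mu(y'-y)\|^2 .
$$

**Theorem 3.1.** *Suppose that $v^*$ satisfies the SOSC, $\mu$ satisfies (2.1), $\lambda>1$ and $0<\gamma_S<\frac12$. For $v$ sufficiently close to $v^*$ and $0\le t\le r^\lambda$, every $t$-solution $\hat v=v+d$ satisfies*

(i) *$\|d\|=O(r)$ and $r(\hat v)=O(t+\mu r)$;*

(ii) *$\nabla M(v)^Td<0$ and $M(\hat v)\le M(v)+\gamma_S\nabla M(v)^Td$.*

*A sequence of $r^\lambda$-solutions started sufficiently close to $v^*$ either terminates at a KKT pair or converges to a point of $\{x^*\}\times\mathcal Y$ with Q-order at least $\min\{\lambda,1+\gamma\}$.*

**Proof.** Let $\tilde y$ be the projection of $\hat y$ onto $\mathcal Y$. Lemma 3.4(i) and Result A.1 give $\|d\|=O(r)$, $u=O(\mu r)$ and $\|\hat y-\tilde y\|=O(t+\mu r)$. Lipschitz continuity of the residual proves (i).

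For (ii), put $\Delta=\|w\|^2+\|c\|^2/\mu+\mu r^2$. The $o(\cdot)$ terms below refer to $v\to v^*$ and are uniform over all $t$-solutions. Note that

$$
r\|c\|\le\Delta,\qquad r^3\le2\Delta,\qquad \mu r\|w\|\le\mu^{1/2}\Delta. \tag{3.6}
$$

Since $\nabla M(v)=(z+2J^Tc/\mu,\ c)$ and $\mu q=-(c+Jp)$, substitution gives

$$
\nabla M(v)^Td=\hat z^Tp-R,\qquad R=p^THp+\big(\|Jp\|^2+\|c\|^2\big)/\mu. \tag{3.7}
$$

Complementarity implies $\hat z^Tu=0$, so $\hat z^Tp=-\hat z^Tw$. Apply (3.2) with $y'=\tilde y$, and use $\hat y-\tilde y=o(r)$, $Jw=c+O(r^2)$ and (3.6). This yields

$$
\hat z^Tp=-\zeta(\tilde y)^Tw+o(\Delta),\qquad \zeta(\tilde y)^Tw\ge0. \tag{3.8}
$$

Also, $p^THp=w^THw+o(\Delta)$ and $\|Jw\|^2=o(\Delta)$. Lemma 3.1(ii), applied to $w$, now gives

$$
-\nabla M(v)^Td\ge\frac{\|w\|^2}{2\Gamma}+\frac{\|Jp\|^2+\|c\|^2}{\mu}+o(\Delta).
$$

We have $\mu\|q\|^2\le2(\|Jp\|^2+\|c\|^2)/\mu$. Moreover, $r\le C\delta(v)\le C(\|w\|+\|q\|)+o(r)$, so that $\mu r^2\le C(\|w\|^2+\mu\|q\|^2)$. Consequently

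$$
-\nabla M(v)^Td\ge\Delta/C. \tag{3.9}
$$

Finally, $c(\hat x)=-\mu q+h$ with $h=O(\|p\|^2)$. Expansion of $M$ gives

$$
M(\hat v)-M(v)=\nabla M(v)^Td+\tfrac12R-q^Th+\|h\|^2/\mu+O(\|p\|^3).
$$

The last three terms are $O(r\|p\|^2)=o(\Delta)$. By (3.7) and (3.8), the right-hand side is at most $\frac12\nabla M(v)^Td+o(\Delta)$. Together with (3.9) and $\gamma_S<\frac12$, this proves (ii).

For a sequence $\{v_k\}$ started sufficiently close to $v^*$, part (i) and induction show that $r_{k+1}\le\frac12r_k$ and that the steps have total length $O(r_0)$. The iterates therefore stay in the neighborhood and converge to some $v^\infty\in\{x^*\}\times\mathcal Y$, with $\|v_k-v^\infty\|=O(r_k)$. As $r_k=O(\|v_k-v^\infty\|)$, the order follows from (i). ∎

The restriction $\lambda>1$ cannot be removed. Take $f=\frac12(x_1^2+x_2^2)$ and $c=x_1-x_2$, whose only KKT pair is the origin. At $x=0$ and $y=\eta>0$ we have $z=(-\eta,\eta)$ and $r=\eta$. Thus $\hat v=v$ is an $r^\lambda$-solution whenever $\lambda\le1$ and $\eta\le1$.

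The local descent direction of [12] is zero at this point. The one-step estimate of [12, Lemma 3.7] therefore does not hold at every point near a second-order solution, and it is not used here. A rank condition under which it does hold is given after Theorem 4.3.

## 4. Computation of a Relaxed Solution

By Lemma 3.2, the set $\mathcal A$ can be read from the data. None of the methods below makes a decision about the rank of a submatrix of $J^*$.

### 4.1. The local descent point

The *local descent point* is the minimizer of $\varphi$ subject to $\hat x_{\mathcal A}=0$. The following statement is essentially [12, Lemma 3.6], with a larger range of $\lambda$.

**Theorem 4.1.** *Under the assumptions of Section 3, the local descent point is an $O(r)$-solution. It is therefore an $r^\lambda$-solution if $\lambda<1$.*

**Proof.** By Lemma 3.1(iii) and Corollary 3.1, $\varphi$ has a unique minimizer on $\mathcal X_\emptyset$, and this minimizer lies in $\mathcal B$. Its components in $\mathcal F$ are positive, so it solves the nonsingular system $\hat x_{\mathcal A}=0$, $\hat z_{\mathcal F}=0$. Lemma 3.3 gives $\hat z=z+O(r)$, and $z\ge-re$. ∎

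### 4.2. A polynomial-time method

The minimizer of the convex function $\varphi_\omega$ is generally not complementary for the original subproblem. The following method uses $\varphi_\omega$ only to select a face on which $\varphi$ itself is convex and gives almost the same multipliers. Write $\operatorname{neg}(a)=\|\min(a,0)\|_\infty$.

1. Let $\omega$ be the first of $1,2,4,\dots$ for which $\varphi_\omega$ is strictly convex. For $\mathcal S\subseteq\mathcal A$, let $\tau(\mathcal S)$ be the value of $\operatorname{neg}(\nabla\varphi)$ at the minimizer of $\varphi_\omega$ on $\mathcal X_{\mathcal S}$.
2. Set $\mathcal S_0=\mathcal A$. While $\mathcal S_j\neq\emptyset$, obtain $\mathcal S_{j+1}$ by deleting an index $i\in\mathcal S_j$ that minimizes $\tau(\mathcal S_j\setminus\{i\})$.
3. For each $j$ such that $\varphi$ is strictly convex on $\mathcal X_{\mathcal S_j}$, compute its minimizer there. Among those minimizers that lie in $\mathcal B$, return one with the least value of $\operatorname{neg}(\hat z)$.

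**Theorem 4.2.** *Under the assumptions of Section 3, this method returns an $O(r^{1+\gamma})$-solution after solving at most $(n+1)^2$ strictly convex bound-constrained QPs. For rational data it runs in polynomial time. Its output is an $r^\lambda$-solution if $\lambda<1+\gamma$.*

**Proof.** Lemma 3.1(i) gives $\omega\le2\Gamma$. Put $\tau^*(\mathcal S)=\operatorname{neg}(\zeta(\pi_{\mathcal S}))$, so that $\tau^*(\mathcal A)=0$. By Corollary 3.1 and Lemma 3.4(ii), there is a constant $C_0$ such that

$$
|\tau(\mathcal S)-\tau^*(\mathcal S)|\le C_0\mu r\qquad\text{for all }\mathcal S\subseteq\mathcal A. \tag{4.1}
$$

We claim that if $\mathcal S$ is not independent, then $\pi_{\mathcal S\setminus\{i\}}=\pi_{\mathcal S}$ for some $i\in\mathcal S$. The optimality conditions for the projection give $y^\circ-\pi_{\mathcal S}=J^*\xi$, where $\xi$ is supported in $\mathcal F\cup\mathcal S$, $\xi_{\mathcal S}\ge0$ and $\xi\cdot\zeta(\pi_{\mathcal S})=0$. If $\xi_i=0$ for some $i\in\mathcal S$, constraint $i$ can be deleted without changing the projection.

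Otherwise every constraint in $\mathcal S$ is active. Choose a null vector of $J^*$ that is supported in $\mathcal F\cup\mathcal S$ and is nonzero on $\mathcal S$. Adding a suitable multiple of it to $\xi$ makes one component of $\xi_{\mathcal S}$ zero and keeps the others nonnegative. This reduces to the first case and proves the claim.

If $\mathcal S_j$ is not independent, the claim, (4.1) and the choice in Step 2 imply

$$
\tau^*(\mathcal S_{j+1})\le\tau^*(\mathcal S_j)+2C_0\mu r .
$$

The chain ends with the empty set, so it has a first independent member $\mathcal S$, and $\tau^*(\mathcal S)\le2nC_0\mu r$. By Lemma 3.1(iii), $\varphi$ is strictly convex on $\mathcal X_{\mathcal S}$. Its minimizer lies in $\mathcal B$ by Corollary 3.1, and Lemma 3.4(ii) with $\omega=0$ gives $\operatorname{neg}(\hat z)=O(\mu r)$. Every candidate in Step 3 satisfies $\hat x\ge0$ and $\hat x\cdot\hat z=0$. Hence the output is an $O(\mu r)$-solution.

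Step 2 solves at most $n(n+1)/2$ QPs, and Step 3 at most $n+1$. Step 1 makes at most $\log_2(2\Gamma)\le\log_2(1/\mu)$ doublings, which is bounded by the input length. Positive definiteness can be tested in polynomial time, and Result 1.1 applies to each QP. ∎

By Theorem 3.1, these steps give Q-order $1+\gamma$, the order guaranteed for exact solutions. For $\gamma=1$ the convergence is quadratic.

### 4.3. An active-set method without convexification

Consider the following standard method (cf. [19]), applied to the unmodified function $\varphi$ and started at the local descent point.

At a point with $\hat x\cdot\hat z=0$, the positive variables are *free*. Stop if $\hat z\ge-te$. Otherwise free any one variable with $\hat z_i<-t$. Take the Newton step in the free variables, shortened if necessary to preserve $\hat x\ge0$, and fix every variable that reaches zero. Repeat such steps until $\hat x\cdot\hat z=0$ holds again.

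Let $\ell=\operatorname{rank}J^*_{\mathcal F\cup\mathcal A_0}-\operatorname{rank}J^*_{\mathcal F}$.

**Theorem 4.3.** *Under the assumptions of Section 3, let $t=r^\lambda$ with $\lambda<1+\gamma$. For every rule used to select the freed variable, each reduced Hessian encountered has least eigenvalue at least $1/(2\Gamma)$. The method ends at a $t$-solution after visiting at most $(n+1)^\ell$ complementary points.*

**Proof.** We show by induction that the free set is always $\mathcal F\cup\mathcal S$, with $\mathcal S\subseteq\mathcal A_0$ independent. Lemma 3.1(iii) then gives the eigenvalue bound.

Initially $\mathcal S=\emptyset$ and $\varphi(\hat x)\le\varphi(x^*)$. While the induction hypothesis holds, $\varphi$ does not increase. We have $\nabla\varphi(x^*)=z-Hw-J^Tb/\mu=\zeta(\bar y)+O(r)$ and $\zeta(\bar y)^Tu\ge0$. Every point reached therefore satisfies

$$
0\ge\varphi(\hat x)-\varphi(x^*)\ge-Cr\|u\|+\|u\|^2/(4\Gamma).
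$$

Thus $u=O(r)$. The iterates remain in $\mathcal B$, and no variable in $\mathcal F$ reaches zero. Fixing a variable in $\mathcal S$ preserves independence.

Now suppose that variable $i$ is freed at a complementary point with support $\mathcal T=\mathcal F\cup\mathcal S$. Lemma 3.4(i) implies $i\in\mathcal A_0\setminus\mathcal S$. If $\mathcal S\cup\{i\}$ were not independent, the $i$th column of $J^*$ would equal $J^*_{\mathcal T}a$ for some $a$. By Definition 2.2(b), we may take $\|a\|\le C$. Since $z_i^*=0$, equation (3.4) would give

$$
\zeta(\hat y)_i=a^T\zeta(\hat y)_{\mathcal T}=O(\mu r).
$$

Then $\hat z_i=O(\mu r)$, contrary to $\hat z_i<-r^\lambda$. This completes the induction.

The first Newton step after freeing $i$ increases $\hat x_i$, because the reduced Hessian is positive definite and $\hat z_i<0$ is the only nonzero free component of the gradient. The step has positive length and strictly decreases $\varphi$. Every shortened step fixes a variable, so another complementary point is reached after finitely many steps.

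Each independent $\mathcal S$ corresponds to at most one complementary point, so no such set is repeated. An independent subset of $\mathcal A_0$ has at most $\ell$ elements, and there are at most $(n+1)^\ell$ of them. ∎

If the LICQ holds, or if $\mathcal A_0=\emptyset$, then $\ell=0$. When $\ell=0$, the proof shows that the local descent point is already an $O(\mu r)$-solution.

## 5. Lower Bounds

In both reductions the distance to the solution is controlled by a parameter $\eta$, taken to be a negative power of two. For fixed $\gamma$, $\lambda$ and $\nu$, every requirement on $\eta$ is met with polynomially many digits, including $\|v-v^*\|\le\Gamma^{-\nu}$. In the stabilized case, $\mu$ is a power of two satisfying (2.1).

### 5.1. The threshold $\lambda=1$

**Theorem 5.1.** *For $\lambda\ge1$ and every fixed $\nu$, the local subproblem is P-hard, even if (NP) is a strictly convex QP.*

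**Proof.** Let $U\in\mathbb Z^{m\times n}$ and $a\in\mathbb Z^m$ be as in Result 1.2. If $U^Ta\le0$, the system is feasible exactly when $a=0$, so we exclude this case.

Standard determinant bounds provide an explicit power of two $D\ge\max\{2,m,n,\|U\|,\|a\|\}$, of polynomial length, with three properties:

- The nonzero singular values of the column submatrices of $U$ are at least $1/D$.
- If the system is feasible, it has a solution $s^0\ge0$ with $e^Ts^0\le D$.
- If it is infeasible, then $\|a-Us\|\ge1/D$ for all $s\ge0$.

Set $K=4D^6$, $f(x)=\frac12K\|x\|^2$ and $c(x)=Ux$. The origin is a KKT pair with condition bound $\Gamma=K$. Choose

$$
x=(\eta/K)\max(U^Ta,0),\qquad y=\eta a .
$$

Then $\min(x,z)=0$ and $a^TUx>0$, so $0<r=\|Ux\|\le\eta D^3/K$. Take $\eta$ so small that $r\le1$ and $K\mu\le1/(16D^8)$.

Given an $r^\lambda$-solution, put $s=\hat x/(\mu\eta)$ and $h=a-Us$. Then $\hat y=\eta h$ and $\hat z=\eta(K\mu s-U^Th)$. Complementarity gives

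$$
K\mu\|s\|^2=h^T(a-h).
$$

It follows that $\|h\|^2\le h^Ta$ and $K\mu\|s\|\le D\sqrt{K\mu}$. As $\hat z\ge-re$,

$$
U^Th\le\big(D\sqrt{K\mu}+D^3/K\big)e\le e/(2D^3).
$$

If the system is feasible, then $\|h\|^2\le h^TUs^0\le1/(2D^2)$. If it is infeasible, then $\|h\|^2\ge1/D^2$. The construction and this final test use a fixed number of matrix-vector operations, fixed powers and comparisons, and hence belong to NC. ∎

### 5.2. The threshold $\lambda=1+\gamma$

**Theorem 5.2.** *Fix $\nu$.*

(i) *For $1+\gamma\le\lambda\le\infty$, the local subproblem is CLS-hard, even if $m=1$, $f$ and $c$ are quadratic, and the LICQ holds. It is CLS-complete if $\nu\ge\nu_0$.*

(ii) *If (2.1) is replaced by $\mu=0$, the same hardness statement holds for $2\le\lambda\le\infty$.*

*If $\lambda$ strictly exceeds the respective threshold, hardness holds already for problems with $\Gamma\le9n$.*

**Proof.** Let $G\in\mathbb Q^{N\times N}$ and $\varepsilon\le1$ be as in Result 1.4. After scaling $G$ and $\varepsilon$ and adding a multiple of $ee^T$ to $G$, we may assume that the entries of $G$ lie in $[1,2]$. Write $x=(s,1+\alpha,1+\beta)\in\mathbb R^{N+2}$ and, for $K\ge1$, define

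$$
f(x)=\tfrac12K\big(s^TGs+\alpha^2\big)+\tfrac12\beta^2,\qquad c(x)=e^Ts-\alpha+\beta^2 .
$$

The pair $x^*=(0,1,1)$, $y^*=0$ is a KKT pair with $z^*=0$ and $J^*=(e^T,-1,0)$, and the LICQ holds. If $s^+$ and $s^-$ are the positive and negative parts of $s$, then

$$
s^TGs\ge\|s^+\|_1^2-4\|s^+\|_1\|s^-\|_1\ge\tfrac12\|s^+\|^2-8N\|s^-\|^2 .
$$

Hence $\Gamma=9KN$ is a condition bound.

For a $t$-solution at either of the points chosen below, the last two variables are positive because $\hat x\in\mathcal B$. In particular, $K\hat\alpha+\hat y=0$. Put $\theta=e^T\hat s$.

For (i), choose $x=x^*$ and $y=\eta$. Then $r=\eta\sqrt{N+1}$, and the linearized constraint becomes

$$
\theta+(1/K+\mu)\hat y=\mu\eta .
$$

With $\sigma=\mu\eta$, we have $r^{1+\gamma}\le2\mu r\le4N\sigma$.

For (ii), choose $x=(0,1,1+\eta)$ and $y=0$. Then $r^2=\eta^2+\eta^4$. Stationarity in the last variable gives $\hat\beta=2\eta\hat y$, and the linearized constraint becomes

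$$
\theta+(1/K+4\eta^2)\hat y=\eta^2 .
$$

With $\sigma=\eta^2$, we have $r^2\le4N\sigma$.

In both cases, for small $\eta$ there is a $\kappa\in(0,2/K]$ such that

$$
\theta+\kappa\hat y=\sigma,\qquad KG\hat s\ge(\hat y-t)e,\qquad K[G\hat s]_i=\hat y\ \text{ if }\hat s_i>0. \tag{5.1}
$$

We can arrange that $t=r^\lambda\le\varepsilon K\sigma/10$. At the threshold, take $K=40N/\varepsilon$. Above the threshold, take $K=1$ and decrease $\eta$.

The second condition of (5.1) gives $\hat y\le2K\theta+t$. The first then gives

$$
\sigma\le5\theta+2t/K\le5\theta+\sigma/5,
$$

so that $\theta\ge\sigma/10>0$ and $t/(K\theta)\le\varepsilon$. Dividing the last two conditions of (5.1) by $K\theta$ shows that $\hat s/\theta$ solves the problem of Result 1.4, with $\vartheta=\hat y/(K\theta)$.

Conversely, an exact KKT point of the simplex problem can be scaled to satisfy (5.1) with $t=0$. This gives a $0$-solution for small $\eta$, so the constructed instances are solvable. Hardness follows.

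For completeness in (i), choose a rational $\rho\in[\frac12r^{1/2},r^{1/2}]$. By Corollary 3.1, any KKT point of $\varphi$ on the box $\{\hat x\ge0:\|\hat x-x\|_\infty\le\rho\}$ gives a $0$-solution. Finding one is an instance of the problem in Result 1.3. ∎

For exact solutions the reduction needs no extreme scaling: one may take $K=1$ and $\eta$ inverse-polynomial in $N$. The hard subproblem also recurs along the exact sSQP sequence in case (i). An exact solution has $\hat\beta=0$ and $\hat y>0$, so the next subproblem again has the form (5.1).

## 6. Conclusions

Near a KKT pair satisfying the SOSC, the sSQP subproblem has two scales. At scale $r$, its multipliers are given by a projection onto the multiplier polyhedron, which is a convex problem. At scale $\mu r$, it can contain an arbitrary quadratic program on a simplex. The multiplier tolerance determines which of these problems must be solved.

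The exact subproblems of the classical local convergence theorems are therefore CLS-hard, even within the region of superlinear convergence and under the LICQ. This difficulty can be avoided without loss in the guaranteed order of convergence. A tolerance $r^\lambda$ with $1<\lambda<1+\gamma$ can be met in polynomial time, guarantees superlinear convergence and unit steps, and lets an active-set method use the exact Hessian without convexification.

The results are local and concern worst-case complexity in exact arithmetic. The P-hard instances, and the CLS-hard instances exactly at the threshold, may have exponentially large condition bounds. The active-set method of Section 4.3 is shown to be polynomial only for bounded $\ell$. No numerical experiments are reported.

## A. Properties of Projections and the Residual

### A.1. Perturbed projections

The following is a standard strengthening of Hoffman's bound [16]. The polyhedra $\mathcal P_{\mathcal S}(h)$ are defined in (3.5).

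**Result A.1.** *If $\mathcal P_{\mathcal S}(h)$ and $\mathcal P_{\mathcal S}(h')$ are nonempty, the projections of $a$ and $a'$ onto these respective sets differ by at most $\|a-a'\|+\Gamma\|h-h'\|$. In particular,*

$$
\operatorname{dist}(y',\mathcal Y)\le\Gamma\big\|\big(\zeta(y')_{\mathcal F},\min(\zeta(y')_{\mathcal A},0)\big)\big\|\qquad\text{for all } y'.
$$

**Proof.** Let $\mathcal T\subseteq\mathcal F\cup\mathcal S$ index linearly independent columns of $J^*$. The projection of $a$ onto $\{y':(J^*_{\mathcal T})^Ty'=h_{\mathcal T}\}$ is linear in $(a,h)$, and it satisfies the stated Lipschitz bound by Definition 2.2(b).

The pairs $(a,h)$ for which this point belongs to $\mathcal P_{\mathcal S}(h)$ and has nonnegative multipliers on $\mathcal T\cap\mathcal S$ form a closed polyhedron. On that polyhedron, the point is the projection onto $\mathcal P_{\mathcal S}(h)$. By Carathéodory's theorem, these finitely many polyhedra cover the convex set $\{(a,h):\mathcal P_{\mathcal S}(h)\ne\emptyset\}$. Subdividing the segment from $(a,h)$ to $(a',h')$ proves the first statement.

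For the second, take $\mathcal S=\mathcal A$, $a=a'=y'$ and $h=g^*$, and let $h'$ be the nearest right-hand side for which $y'$ is feasible. ∎

### A.2. Proof of Lemma 3.2

Write $\delta=\delta(v)$, and let $\bar y$ be the projection of $y$ onto $\mathcal Y$. Lipschitz continuity gives $r=O(\delta)$.

Put $a=\min(x,z)$ and $u=w-a$. The vectors $x-a$ and $z-a$ are nonnegative and orthogonal. Hence $u_{\mathcal A}\ge0$ and $(z-a)^Tu=-(z-a)^Tx^*\le0$. By (3.1),

$$
z-a=\zeta(\bar y)+Hu-J^T(y-\bar y)+O(r+\delta^2),\qquad Ju=O(r+\delta^2).
$$

As $u=O(\delta)$, taking the inner product with $u$ and applying Lemma 3.1(ii) gives $\|u\|^2\le C(r+\delta^2)\delta$.

Near $v^*$ we have $z_{\mathcal F}=a_{\mathcal F}$, $z_{\mathcal A}\ge a_{\mathcal A}$ and $\zeta(y)=z+O(\|w\|)$. Result A.1 therefore gives $\delta\le C(r+\|u\|)$. Combining the two bounds yields $\delta^2\le C(r\delta+\delta^3)$, and so $\delta=O(r)$.

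Finally, $x_i\le Cr\le r^{1/2}$ for $i\in\mathcal A$, whereas $x_i\ge1/(2\Gamma)>r^{1/2}$ for $i\in\mathcal F$. ∎
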